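\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbf{B}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Chernoff Limit for Density Estimation
under Myerson Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{xie} proposed a Grenander-type estimator of a Myerson regular density
of private values. The main theorem of that paper states that its error,
multiplied by the cube root of the sample size, converges to a scaled Chernoff
distribution. We give a short proof based on an exact identity between the
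empirical distribution function and the function whose convex minorant defines
the estimator. Near the point of estimation, the identity reduces the problem
to Donsker's theorem. On the rest of the support, it reduces the problem to
Kolmogorov's inequality. No entropy condition, preliminary consistency result,
or argmax theorem is needed. The proof includes the case of zero curvature and
uses differentiability of the density at one point only.

\bigskip\noindent
{\bf Keywords:} Grenander-type estimator, Myerson regularity, Chernoff's
distribution, Greatest convex minorant, Reverse martingale.
\end{abstract}

\section{Introduction}

Bids in second-price auctions reveal private values, so they can be used
directly to estimate the density $f$ of the value distribution $F$. The
regularity condition of \citet{myerson} makes $\Lambda=(1-F)^{-1}$ convex.
\citet{xie} uses this fact to estimate $f$ without a bandwidth, from the slope
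of the greatest convex minorant of an empirical version $\Lambda_n$. The main
result of that paper, its Theorem 2, is a cube-root limit theorem for this
estimator. Our purpose is to prove it more simply.

The existing route has three technical stages. First, a local empirical
process is shown to converge by a functional central limit theorem with an
entropy condition. Second, the limit is transferred to $\Lambda_n$ by a mean
value expansion, whose remainders are bounded with the
Dvoretzky--Kiefer--Wolfowitz inequality. Third, the argmax theorem is applied.
That theorem requires tightness of the rescaled minimizers, which is not
checked in \citet{xie}. General theory, such as Theorem 3 of \citet{wc},
obtains tightness from uniform consistency and a bound on the expected
oscillation of the process at all small scales. Here it would need a further
truncation argument, because $\Lambda$ is unbounded and $\Lambda_n$ is not
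uniformly consistent on the support.

We use instead one algebraic identity, written in two ways. The first form
expresses $\Lambda_n$, centered and rescaled, as an increment of the empirical
distribution function plus a quadratic term. The local limit then follows from
Donsker's theorem. The second form shows that the \emph{reciprocal} chord
slopes of $\Lambda_n$ are controlled by a ratio of observed to expected
counts, up to the endpoints of the support. This ratio is a martingale, so one
use of Kolmogorov's inequality on each side handles all distances at once. It
remains only to compare two infima.

The argument also covers points where $\Lambda''$ vanishes. The statement in
\citet{xie} allows such points, but its proof divides by $\Lambda''$. For
completeness, we add brief proofs of the other two theorems of that paper, on
consistency and on the minimax rate. The main proof uses neither.

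In the auction literature, the convexity of $\Lambda$ appears in \citet{mm}
and \citet{ewerhart}. The limit argument in \citet{xie} is modeled on that of
\citet{lw} for first-price auctions. In reliability theory the same
restriction is called an increasing odds rate, and \citet{lando} study
inference under it.

Several of our ingredients come from the literature on monotone estimation.
The division into a local limit and a tail bound goes back to \citet{rao}; see
\citet{ah} for a general version. Lemma \ref{lm:switch} is the switching
relation of \citet{groeneboom}. \citet{cator} writes it with one-sided infima
and uses convexity to bound the drift by a line, as we do, although the limit
law there is derived in the white noise model through the argmax theorem. The
Poisson representation of a uniform sample and the ratio martingale are
classical \citep{sw}, and \citet{ghl} use such a martingale for tail bounds on
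the Grenander estimator. The closing Brownian rescaling is the usual one. Our
contribution is the exact reduction that lets these elementary tools handle
the nonlinear, unbounded function $\Lambda$ directly.

\section{The model and the estimator}

We observe iid values $V_1,\dots,V_n$ from a distribution $F$ that has density
$f$ and compact support $[\underline v,\bar v]$.

\begin{assumption}[Myerson regularity]\label{as:reg}
The virtual value $\varphi(v)\equiv v-(1-F(v))/f(v)$ is nondecreasing on the
support, with $\varphi(v)=-\infty$ if $f(v)=0$ and $v<\bar v$.
\end{assumption}

\begin{assumption}\label{as:cont}
The density is continuous on the support.
\end{assumption}

\citet{xie} also places a condition on the Dini derivative of $f$, which we do
not need. Write $\Lambda\equiv(1-F)^{-1}$ and
$\lambda\equiv\Lambda'=f/(1-F)^2$. The limit theory uses regularity only
through the following known fact. It is proved in the appendix, as are all the
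statements below.

\begin{proposition}\label{pr:convex}
Under Assumptions \ref{as:reg}--\ref{as:cont}, $f$ is positive on
$(\underline v,\bar v)$ and $\Lambda$ is convex on $[\underline v,\bar v)$.
\end{proposition}

Let $F_n$ be the empirical distribution function and put
$\Lambda_n\equiv(1-F_n+1/n)^{-1}$. Let $\hat\lambda_n$ be the left derivative
of the greatest convex minorant (gcm) of $\Lambda_n$ on the support. The
estimator is
\[
\hat f_n(v)\equiv\hat\lambda_n(v)(1-F_n(v))^2.
\]

\section{Asymptotic properties}

Fix $\underline v<a<b<\bar v$. Let $\BB$ be a standard two-sided Brownian
motion. The maximizer
\[
Z\equiv\argmax_{t\in\mathbb R}\{\BB(t)-t^2\}
\]
is almost surely unique \citep[Lemma 2.6]{kp}, and its law is Chernoff's
distribution. Our three theorems carry the same numbers as in \citet{xie}.

\subsection{Consistency and asymptotic distribution}

The slope of a gcm can be located by comparing two infima.

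\begin{lemma}\label{lm:switch}
Let $g$ be bounded on a compact interval and continuous at an interior point
$v$. Let $d$ be the left derivative of its gcm at $v$. For $c\in\mathbb R$,
put
\[
m_-\equiv\inf_{s\le v}\{g(s)-cs\},\qquad m_+\equiv\inf_{s\ge v}\{g(s)-cs\}.
\]
If $m_+<m_-$, then $d\le c$. If $m_-<m_+$, then $d\ge c$.
\end{lemma}

Applying the lemma with a fixed slope $c$ gives consistency.

\begin{theorem}[Consistency]\label{th:cons}
Under Assumptions \ref{as:reg}--\ref{as:cont},
$\sup_{v\in[a,b]}|\hat f_n(v)-f(v)|\to0$ almost surely.
\end{theorem}

Applying it with slopes at distance of order $n^{-1/3}$ from $\lambda(v)$
gives the main theorem.

\begin{theorem}[Asymptotic distribution]\label{th:main}
Under Assumptions \ref{as:reg}--\ref{as:cont}, if $f$ is differentiable at
$v\in[a,b]$, then
\[
n^{1/3}(\hat f_n(v)-f(v))\dto C(v)Z,\qquad
C(v)\equiv\left(\frac{8f(v)^3}{1-F(v)}+4f(v)f'(v)\right)^{1/3}.
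\]
\end{theorem}

We now set up the proof, under the hypotheses of the theorem. Replacing each
$V_i$ by $f(v)(V_i-v)$ preserves these hypotheses and divides each of
$\hat f_n(v)$, $f(v)$ and $C(v)$ by $f(v)$. We may therefore assume that
\[
v=0,\qquad f(0)=1.
\]
Put $h\equiv n^{-1/3}$ and define, on the support,
\begin{align*}
q&\equiv1-F(0), & G&\equiv F-F(0), & L&\equiv q^2(\Lambda-\Lambda(0)),\\
q_n&\equiv1-F_n(0)+1/n, & G_n&\equiv F_n-F_n(0), &
L_n&\equiv q_n^2(\Lambda_n-\Lambda_n(0)).
\end{align*}
Chebyshev's inequality gives $q_n-q=O_p(n^{-1/2})=o_p(h)$. Since
$\Lambda_n=1/(q_n-G_n)$, we have $L_n=q_nG_n/(q_n-G_n)$. The two forms of this
identity that we need are
\begin{align}
L_n&=G_n+\frac{G_n^2}{q_n-G_n},\label{eq:near}\\
\frac1{L_n}&=\frac1{G_n}-\frac1{q_n}\qquad\text{wherever }G_n\ne0.
\label{eq:far}
\end{align}
Both also hold without the subscript $n$, with $1/L(\bar v)=0$. From
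$G(x)=x+f'(0)x^2/2+o(x^2)$ and \eqref{eq:near}, we get
\begin{equation}\label{eq:beta}
L(x)=x+\beta x^2+o(x^2),\qquad \beta\equiv\frac{f'(0)}2+\frac1q.
\end{equation}
Here $\beta\ge0$ because $L$ is convex, and the constant in the theorem is
$C=2\beta^{1/3}$.

The process to be studied is
\[
W_n(t)\equiv h^{-2}(L_n(ht)-ht),\qquad ht\in[\underline v,\bar v].
\]
Form \eqref{eq:near} gives its limit on bounded intervals. Weak convergence of
processes refers to the uniform norm.

\begin{lemma}\label{lm:near}
For every $K>0$, $W_n(t)\dto W(t)\equiv\BB(t)+\beta t^2$ as processes on
$[-K,K]$.
\end{lemma}

Form \eqref{eq:far} bounds it on the rest of its domain. Let
$M\equiv\sup_{x\ne0}x/G(x)$. This is finite, since $x/G(x)$ extends to a
positive continuous function on the compact support.

\begin{lemma}\label{lm:far}
For all $K,\varepsilon>0$,
\[
\limsup_{n\to\infty}
\PP\big(W_n(t)<(\beta K-\varepsilon)|t|\text{ for some }|t|\ge K\big)
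\le\frac{8M^3}{K\varepsilon^2}.
\]
\end{lemma}

Lemma \ref{lm:far} lets us restrict the comparison in Lemma \ref{lm:switch} to
$[-K,K]$, where Lemma \ref{lm:near} applies. Neither lemma requires $\beta>0$.
The case $\beta=0$ arises, for example, when the virtual value is constant
near $v$, and the theorem then says that the error is $o_p(n^{-1/3})$.

The proof is unchanged if the gcm is taken over a fixed subinterval of the
support with $v$ in its interior, because for large $n$ this only removes
points with $|t|>K$. In particular, for $a<v<b$ it covers the gcm over
$[a,b]$, which is the version that appears in the proofs of \citet{xie}.

\subsection{Minimax optimality}

Let $\mathcal F$ be the set of continuously differentiable, Myerson regular
densities on $[\underline v,\bar v]$. It is contained in the class used by
\citet{xie}, so the next bound implies the one given there. The proof is that
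paper's two-point argument, with a smooth perturbation that avoids the
piecewise calculations.

\begin{theorem}[Minimax lower bound]\label{th:minimax}
For each $v\in[a,b]$ there is a $c>0$ such that, for all $n$, every estimator
$\tilde f_n$ satisfies
$\sup_{f\in\mathcal F}\EE_f|\tilde f_n(v)-f(v)|\ge cn^{-1/3}$.
\end{theorem}

\section{Conclusion}

The transformation $F\mapsto(1-F)^{-1}$ is linear fractional, so it can be
handled exactly. After centering and scaling, it adds a quadratic drift near
the point of estimation, which accounts for the term $8f^3/(1-F)$ in $C^3$. On
reciprocals it is a shift by a constant, which is why the singularity at the
top of the support does no harm. With these two observations, the Chernoff
limit follows from Donsker's theorem and Kolmogorov's inequality.

\appendix
\numberwithin{equation}{section}

\section{Technical proofs}

Besides the basic rules of weak convergence, the proof of Theorem
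\ref{th:main} uses two textbook results.

\smallskip\noindent
\emph{Donsker's theorem.} If $N$ is a unit-rate Poisson process on $\mathbb R$
with $N(0)=0$, then $X_n(u)\equiv h(N(u/h^2)-u/h^2)\dto\BB(u)$ on compact
intervals. As the limit is continuous, also $X_n(u_n(t))\dto\BB(t)$ on
$[-K,K]$ for random nondecreasing $u_n$ with
$\sup_{|t|\le K}|u_n(t)-t|=o_p(1)$ \citep[Section 14]{billingsley}.

\smallskip\noindent
\emph{Kolmogorov's inequality.} A martingale $Y_1,\dots,Y_m$ satisfies
$\PP(\max_k|Y_k|>y)\le\EE Y_m^2/y^2$ for all $y>0$.

\begin{proof}[Proof of Proposition \ref{pr:convex}]
Let $v$ be an interior point. If $f(v)=0$, then $\varphi=-\infty$, and hence
$f=0$, on $[\underline v,v]$. This contradicts the definition of the support.
Next, the function $s\mapsto(s-\varphi(v))(1-F(s))$ has derivative
$f(s)(\varphi(v)-\varphi(s))$. It is therefore largest at $s=v$, where it
equals $1/\lambda(v)$. Thus $\Lambda(s)\ge\lambda(v)(s-\varphi(v))$, with
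equality at $s=v$. A continuous function with a supporting line at every
interior point is convex.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:switch}]
Subtracting $cs$ from $g$ and from its gcm $\hat g$, we may take $c=0$.
Suppose $m_+<m_-$. Then $g(v)>m_+$, so by continuity
$m_+=\inf_{s\ge v+\delta}g(s)$ for some $\delta>0$. Since
$m_+\le\hat g\le g$, the convex function $\hat g$ also approaches its infimum
on $\{s\ge v+\delta\}$. It is therefore nonincreasing to the left of
$v+\delta$, and $d\le0$. Symmetrically, if $m_-<m_+$, then $\hat g$ is
nondecreasing to the right of some $v-\delta$, and $d\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Fix $v\in[a,b]$, $c\ne\lambda(v)$ and
$A>\Lambda(v)+|c|(\bar v-\underline v)$. Almost surely, every $\Lambda_n$ is
continuous at $v$, and $\min(\Lambda_n,A)\to\min(\Lambda,A)$ uniformly by the
Glivenko--Cantelli theorem. Truncation at $A$ does not change the infima
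$m_\pm$ of $\Lambda$, nor those of $\Lambda_n$ for large $n$. Hence the latter
converge to the former. For the convex function $\Lambda$, we have $m_+<m_-$
if $c>\lambda(v)$ and $m_-<m_+$ if $c<\lambda(v)$. Lemma \ref{lm:switch} gives
$\hat\lambda_n(v)\to\lambda(v)$ almost surely. This holds simultaneously on a
countable dense subset of $[a,b]$ containing $a$ and $b$. As $\hat\lambda_n$
is monotone and $\lambda$ is continuous, the convergence is uniform. Multiply
by $(1-F_n)^2$ to conclude.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:near}]
Let $r$ increase from zero until the interval $[r(q-1),rq]$, which has length
$r$, meets its $(n+1)$st point of $N$. Call this value $T$. It is a sum of
$n+1$ independent standard exponentials, so $T/n=1+o_p(h)$. Given $T$, the $n$
earlier points divided by $T$ form a uniform sample on $[q-1,q]$, as do the
$G(V_i)$. We may thus assume that $nG_n(x)=N(TG(x))$ on
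$(\underline v,\bar v)$.

Uniformly in $|t|\le K$,
\[
u_n(t)\equiv h^2TG(ht)=\frac Tn\cdot\frac{G(ht)}h
=t+\frac{f'(0)}2ht^2+o_p(h).
\]
Donsker's theorem therefore gives
\[
h^{-2}(G_n(ht)-ht)=X_n(u_n(t))+\frac{u_n(t)-t}h
\dto\BB(t)+\frac{f'(0)}2t^2.
\]
In particular, $G_n(ht)/h=t+o_p(1)$ uniformly. So the last term of
\eqref{eq:near} contributes $t^2/q+o_p(1)$ to $W_n(t)$, also uniformly.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:far}]
Let $0<x<y$. Given $G_n$ on $[y,\bar v]$, each of the $nG_n(y)$ observations
in $(0,y]$ lies in $(0,x]$ with probability $G(x)/G(y)$. Hence
$G_n(x)/G(x)-1$ is a martingale as $x$ decreases toward zero. The same holds
as negative $x$ increases toward zero. Since $n|G_n(x)|$ is binomial, the
second moment of this martingale is at most $1/(n|G(x)|)\le M/(n|x|)$. Apply
Kolmogorov's inequality on each side, passing from finite sets to intervals by
right continuity. As $nh^3=1$,
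\[
\PP\left(\sup_{|x|\ge Kh}\left|\frac{G_n(x)}{G(x)}-1\right|
>\frac{\varepsilon h}{2M}\right)
\le2\cdot\frac{4M^2}{\varepsilon^2h^2}\cdot\frac M{nKh}
=\frac{8M^3}{K\varepsilon^2}.
\]
Outside this event, for large $n$ and uniformly in $|x|\ge Kh$, the ratio
$x/L_n(x)$ is positive and \eqref{eq:far} gives
\[
\left|\frac x{L_n(x)}-\frac x{L(x)}\right|
\le M\left|\frac{G(x)}{G_n(x)}-1\right|
+(\bar v-\underline v)\left|\frac1{q_n}-\frac1q\right|
\le\frac{\varepsilon h}2+o_p(h).
\]
By convexity $x/L(x)$ is nonincreasing, and by \eqref{eq:beta} it equals
$1\mp\beta Kh+o(h)$ at $x=\pm Kh$. Therefore
\begin{align*}
x/L_n(x)&\le1-(\beta K-\varepsilon/2)h+o_p(h)\quad\text{for all }x\ge Kh,\\
x/L_n(x)&\ge1+(\beta K-\varepsilon/2)h+o_p(h)\quad\text{for all }x\le-Kh.
\end{align*}
At $x=ht$ we have $W_n(t)/t=(L_n(x)/x-1)/h$. Taking reciprocals thus gives
$\inf_{|t|\ge K}W_n(t)/|t|\ge\beta K-\varepsilon/2+o_p(1)$ outside the event
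above, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The gcm of $W_n$ has left derivative
$D_n\equiv(q_n^2\hat\lambda_n(0)-1)/h$ at zero, and
$\hat f_n(0)=(1+hD_n)(1-1/(nq_n))^2$. So it suffices to prove $D_n\dto CZ$.
This follows if, for every $z\in\mathbb R$,
\begin{equation}\label{eq:goal}
\liminf_n\PP(D_n\le z)\ge\PP(CZ<z),\qquad
\liminf_n\PP(D_n\ge z)\ge\PP(CZ>z).
\end{equation}

Consider the first inequality. It is trivial if $\beta=0$ and $z\le0$.
Otherwise $\varepsilon\equiv\beta K+z$ is positive and bounded away from zero
for large $K$. Outside the event in Lemma \ref{lm:far}, we have
$W_n(t)-zt\ge0=W_n(0)$ for all $t\le-K$. The infimum of $W_n(t)-zt$ over
$t\le0$ is then its infimum over $[-K,0]$. Since $W_n$ is almost surely
continuous at zero, Lemma \ref{lm:switch} gives $D_n\le z$ if, in addition,
\[
\inf_{[0,K]}\{W_n(t)-zt\}<\inf_{[-K,0]}\{W_n(t)-zt\}.
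\]
These two infima converge jointly in distribution by Lemma \ref{lm:near}. Let
$n\to\infty$ using the portmanteau theorem, and then $K\to\infty$ using
Fatou's lemma. The bound in Lemma \ref{lm:far} tends to zero, so
\begin{equation}\label{eq:limit}
\liminf_n\PP(D_n\le z)\ge
\PP\Big(\inf_{t\ge0}\{W(t)-zt\}<\inf_{t\le0}\{W(t)-zt\}\Big).
\end{equation}

If $\beta=0$ and $z>0$, the first infimum is $-\infty$ and the second is
finite, because $\BB(t)/t\to0$ as $|t|\to\infty$. The right side is then
$1=\PP(CZ<z)$. If $\beta>0$, put $t_0\equiv z/(2\beta)$ and substitute
$t=t_0-\beta^{-2/3}s$. This gives
\[
W(t)-zt=W(t_0)-zt_0-\beta^{-1/3}(\tilde\BB(s)-s^2),
\]
where $\tilde\BB(s)\equiv\beta^{1/3}(\BB(t_0)-\BB(t_0-\beta^{-2/3}s))$ is
again a standard two-sided Brownian motion. So $W(t)-zt$ has a unique
minimizer, distributed as $t_0-\beta^{-2/3}Z=(z-CZ)/(2\beta)$. Both infima in
\eqref{eq:limit} are attained, and the event there says that this minimizer is
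positive. Its probability is $\PP(CZ<z)$.

The second inequality in \eqref{eq:goal} is trivial if $\beta=0$ and $z\ge0$.
Otherwise it follows by the same argument, with the two half-lines exchanged
and $\varepsilon\equiv\beta K-z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
Rescale the support to $[0,1]$. Choose a continuously differentiable $\psi$
that vanishes outside $[-1,1]$, with $\int\psi=0$, $\psi(0)>0$ and
$|\psi|,|\psi'|\le1$. Put $\delta\equiv\min(v,1-v,1/4)\,n^{-1/3}$,
$f_1\equiv1$ and $f_2(s)\equiv1+\delta\psi((s-v)/\delta)$. Both densities
belong to $\mathcal F$, since for each of them
$\varphi'=2+(1-F)f'/f^2\ge2-16/9>0$.

Under $f_1$, the likelihood ratio $R\equiv\prod_if_2(V_i)$ has mean one and
variance at most $(1+2\delta^3)^n-1\le e^{1/32}-1<1$. Hence
$\EE_{f_1}\min(1,R)=1-\EE_{f_1}|R-1|/2\ge1/2$. By the triangle inequality, the
risks of any estimator at $f_1$ and $f_2$ sum to at least
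\[
|f_2(v)-f_1(v)|\,\EE_{f_1}\min(1,R)\ge\delta\psi(0)/2.
\]
One of them is therefore at least $\delta\psi(0)/4$.
\end{proof}

\end{document}
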